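# Making Any Interactive Learner Safe with Few Certifications

Claude

*Autonomous unpublished manuscript*

## Abstract

When an interactive learner must never violate an unknown constraint, each decision has to be certified as safe before it is tried, and certification is expensive. Goal-oriented safe exploration wraps an existing unsafe learner and certifies only what that learner needs. We show that the existing wrapper does not work for all learners: it can turn bounded regret into linear regret. We then prove that every learner can nevertheless be wrapped, and we determine the price. Suppose a learner solves its task on any known subset of $K$ decisions with $n$ evaluations of at most $s$ distinct decisions. Our wrapper transfers its guarantee to the unknown safe set with $O(s\log(2K/s))$ certifications and $O(n\log(2K/s))$ evaluations. It needs no model of the objective and no access to the learner's internals. In the worst case, no algorithm improves this number of certifications by more than a constant factor. The wrapper uses exponential computation. A polynomial-time version makes up to $s$ times more evaluations, and we prove that this loss is unavoidable for black-box wrappers, up to logarithms. We apply the results to optimization, active learning and regret minimization.

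## 1 Introduction

Bayesian optimization, bandit algorithms and active learning share one pattern: a learner picks a decision, observes a random outcome, and uses it to pick the next one. This pattern is known as Interactive Machine Learning (IML). Many IML problems have carefully tuned algorithms with sharp guarantees, and these algorithms presume that the set of allowed decisions is given.

On a physical system this set is often unknown, because it is defined by a constraint that must be learned without being violated. One can learn the whole safe set first, but most of that effort goes to decisions the learner never uses. Turchetta et al. (2019) proposed to keep the unsafe learner as a black box and establish safety only where it is needed. We ask whether this is possible for every learner, and how many decisions must then be certified.

**Related work** SafeOpt and StageOpt (Sui et al., 2015, 2018) and SafeMDP (Turchetta et al., 2016) obtain their guarantees by expanding the entire safe set. GoOSE (Turchetta et al., 2019) instead lets an unsafe learner choose from an optimistic set and explores toward its suggestion. Its guarantee is stated for any deterministic learner, but it needs a consistency property that we discuss in Sec. 2. Later goal-directed methods treat specific control objectives (Prajapat et al., 2024; Shinde et al., 2026; Boca de Giuli et al., 2026). Sridharan and Yoo (2024) give a reduction for online learning with unknown constraints, in which the base learner must already handle adversarially changing action sets. For a learner that is only known to work on fixed sets, we know of no earlier bound that improves on certifying the whole safe set.

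Our tools come from other areas. The scheme of sampling a few elements, discarding all that they settle, and repeating is related to Clarkson's (1995) algorithm and the sampling lemma of Gärtner and Welzl (2001). Kane et al. (2017) use it for noiseless active learning of a known class, and our polynomial-time wrapper adapts their argument. Barbosa et al. (2016) apply a black-box algorithm to random subsets, and they assume that it is consistent. Our information bound follows sample compression (Littlestone and Warmuth, 1986) and conditional mutual information (Steinke and Zakynthinou, 2020). Random margins are familiar from replicable learning (Impagliazzo et al., 2022). The new ingredient is a resampling step. It turns one physical run of a noisy, adaptive and inconsistent learner into statistically valid runs for many decisions that were never certified.

**Contribution** We introduce the Safe Wrapper for ANy learner, SWAN. It certifies only a factor $O(\log(2K/s))$ more decisions than the learner would use on a known set, and it has the same overhead in evaluations (Theorem 1). This number of certifications is optimal, even among algorithms that know the objective class (Theorem 5). We also determine, up to logarithms, what is lost by insisting on polynomial time (Theorems 2 and 6). SWAN can be combined with Gaussian process (GP) exploration under any heuristic (Theorem 3). On undirected graphs, its constraint measurements are governed by the rim of the safe set and a few paths, rather than by its volume (Theorem 4).

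## 2 Problem Statement and Background

Let $\mathcal D$ be a set of $K\ge 2$ decisions. *Evaluating* $x$ returns an independent sample from an unknown distribution that depends on $x$. The usual example is a noisy value of an objective $f(x)$, but the sample may be any object, such as a trajectory.

The unsafe learner is called the *oracle*. Given a set $R\subseteq\mathcal D$, it adaptively evaluates decisions in $R$ and returns an output. It may be randomized. It is an *$(n,s)$-oracle* if it always makes at most $n$ evaluations, of at most $s\le\min(n,K)$ distinct decisions. A *run* records the input set, the evaluations and the output, and $\mathrm{run}(R)$ denotes a fresh run on $R$. Typically $s$ is far smaller than $K$. For example, phased elimination for $p$-dimensional linear bandits has $s=O(p^2\log n)$ (Lattimore and Szepesvári, 2020, Ch. 22).

A decision is safe if $q(x)\ge0$, where $q$ is unknown. *Measuring* $x$ returns $q(x)$ plus independent $\sigma$-sub-Gaussian noise. The agent moves along the edges of a known directed graph $\mathcal G$ on $\mathcal D$, and every decision it visits must be safe. We count evaluations and measurements, but not moves.

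**Regularity** The constraint is $L$-Lipschitz for a known metric $d$. We are given a nonempty, strongly connected seed $S_0$ of safe decisions. We assume no regularity of the objective.

**Safe decisions** For a function $g$ and a set $C\supseteq S_0$, consider the subgraph of $\mathcal G$ induced by
$$C\cup\{x: g(z)\ge L\,d(x,z)\text{ for some }z\in C\}.$$
Let $E_g(C)$ be its strongly connected component that contains $S_0$. Iterating $E_g$ from $S_0$ gives an increasing sequence of sets, whose limit we call $\mathrm{cl}(g)$. The usual exploration target is $\bar R_\epsilon=\mathrm{cl}(q-\epsilon)$, the set that one can reach and return from safely when $q$ is learned to accuracy $\epsilon$ (Turchetta et al., 2016).

An *explorer* is a routine that *checks* a given decision. It takes safe measurements until it can accept or reject that decision. We call an accepted check a *certification*. An explorer is *static* if it accepts exactly the members of a set $S\supseteq S_0$ that depends only on $q$ and the measurement noise. Lemma 4 gives a static explorer that, with probability at least $1-\delta$, visits only safe decisions and satisfies $\bar R_\epsilon\subseteq S\subseteq\bar R_0$. For static explorers, all our statements about the wrapper are conditional on $S$.

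Our aim is to solve the oracle's task on $S$ with few certifications and evaluations. Rejected checks also use measurements, but never more in total than a full exploration. Sec. 4.2 gives a sharper bound on all measurements together.

**Previous schemes** GoOSE offers the oracle a superset of the safe set. After a rejection, it shrinks this set and asks again. Corollary 1 of Turchetta et al. (2019) asserts that the evaluated decisions are those of an oracle that had been given some fixed $S$, with $\bar R_\epsilon\subseteq S\subseteq\bar R_0$, from the start. The argument tacitly assumes that removing an unchosen decision does not change the oracle's choice. This holds for rules that maximize a fixed score, such as GP-UCB (Srinivas et al., 2010). It need not hold for rules that compute a design, partition or schedule from the offered set.

Without this property the assertion is false. Let $\mathcal D=\{1,2,3\}$ and $S_0=\bar R_\epsilon=\bar R_0=\{1,3\}$, and let $f$ be noiseless with its unique maximum at $3$. At step $i\le|R|$, the oracle suggests the $i$-th smallest element of $R$ if $|R|$ is odd, and the $i$-th largest if $|R|$ is even. Afterwards it repeats the best decision it has evaluated. Its regret is bounded on every fixed set. Under GoOSE it evaluates $1$, suggests $2$, which is rejected, and then evaluates $1$ forever. Its regret is linear.

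Restarting the oracle after each rejection restores correctness, but there can be order $K$ rejections. Exact imitation is no cheaper. If the oracle's behavior depends on the parity of $|S|$, reproducing it requires checking every decision outside the seed.

## 3 Safe Wrapper for Any Learner (SWAN)

Common IML guarantees concern one comparator at a time: the output is nearly as good as $x$, the regret against $x$ is small, or the estimate of $f(x)$ is accurate. So we do not need a run on $S$. It suffices to have, for every $x\in S$, a valid run on *some* set that contains $x$. SWAN produces all these runs while leaving most $x$ unchecked. It maintains the set $U$ of decisions that have neither been rejected nor been assigned a run, and it works in rounds (Alg. 1).

**Random pools** Each round checks $U$ in random order until $m=O(s)$ decisions are accepted. These form the pool $P$. Finding one pool member is a goal-oriented exploration problem with a known objective, namely the random ranking.

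**Replay** For a typical safe $x\in U$, the oracle on $P\cup\{x\}$ would not evaluate $x$, since it cannot tell $x$ from the pool members. That run could therefore be carried out without certifying $x$. However, different $x$ may make the oracle concentrate on different pool members, and serving all of them can take order $sn$ evaluations.

To avoid this, we perform one run and *replay* the oracle on other inputs, with the same internal randomness and the stored observations. The *footprint* $\kappa(R)$ is the vector that counts the evaluations of each decision in the replay on $R$, rounded up to a multiple of $v=\lceil n/s\rceil$. Runs with the same footprint can be served by the same data.

**Resampling** Searching for an input with a convenient footprint could select exactly the runs on which the oracle fails. Alg. 2 controls this bias. It runs the oracle on a random half $Z$ of the pool. It then serves $x$ only if adding $x$ to a random half keeps the observed footprint at least half as likely. In that case it draws the input from the corresponding conditional distribution.

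> **Algorithm 1** SWAN
> 1. $U\gets\mathcal D$
> 2. **while** $U\neq\emptyset$ **do**
> 3. &emsp;Check $U$ in uniformly random order until $m$ decisions are accepted or none is left.
> 4. &emsp;Let $P$ be the accepted decisions. Remove all checked decisions from $U$.
> 5. &emsp;Run the oracle on $P$ and assign this run to every $x\in P$.
> 6. &emsp;**if** $U\neq\emptyset$ **then** call Alg. 2.

> **Algorithm 2** Sharing one run
> 1. Draw $Z\subseteq P$ uniformly at random and run the oracle afresh on $Z$.
> 2. Evaluate further until $\kappa(Z)_z$ observations of each $z$ are stored.
> 3. $F_0\gets\{A\subseteq P:\kappa(A)=\kappa(Z)\}$
> 4. **for** $x\in U$ **do**
> 5. &emsp;$F_x\gets\{A\subseteq P:\kappa(A\cup\{x\})=\kappa(Z)\}$
> 6. &emsp;**if** $|F_x|\ge|F_0|/2$ **then** draw $A\in F_x$ uniformly, assign the replay on $A\cup\{x\}$ to $x$, and remove $x$ from $U$.

Write $\Lambda=\log_2(K/s)+3$. Our main result holds for every oracle.

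**Theorem 1.** *Run SWAN with $m=1100s$, any $(n,s)$-oracle, and a static explorer with set $S$.*

1. *It evaluates only accepted decisions.*
2. *Each round makes at most $m$ certifications and $3n$ evaluations. The number of rounds $r$ satisfies $\Pr(r>j)\le2^{-j}K/s$ and $\mathbb E\,r\le\Lambda$.*
3. *Every $x\in S$ is assigned a run $\rho_x$ on a set that contains $x$. For every nonnegative loss $\ell$ on runs,*
$$\mathbb E\,\ell(\rho_x)\;\le\;2\Lambda\max_{R:\;x\in R\subseteq S}\mathbb E\,\ell(\mathrm{run}(R)).\tag{1}$$

The loss may depend on $x$ and on the unknown instance, and SWAN does not need to know it. Taking $\ell$ to be the indicator of failure shows that any guarantee of the oracle about $x$ carries over, with its failure probability multiplied by $2\Lambda$.

**Computation** Alg. 2 replays the oracle on $2^m$ sets for each decision. The following variant is efficient. For each $x\in U$, it replays the oracle once on $P\cup\{x\}$, using common randomness and a common store of observations. It evaluates a pool member whenever that member's stored observations run out. If the oracle asks for $x$, the replay is abandoned. Otherwise it is assigned to $x$, and $x$ leaves $U$.

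**Theorem 2.** *Suppose the oracle evaluates no single decision more than $\bar n\le n$ times. With this variant and $m=2s$, Theorem 1 holds with $n+2s\bar n$ in place of $3n$. Each round executes the oracle at most $K$ times.*

If the oracle spreads its evaluations evenly, so that $\bar n=O(n/s)$, nothing is lost. In general the loss is a factor $s$, which Theorem 6 shows to be necessary up to logarithms.

**Choice of explorer** An explorer that shares information through a GP is not static. Its answer on a borderline decision depends on earlier checks, and this can bias the pool. We handle such explorers by randomizing the safety margin. Let $J=2\lceil\log_2K\rceil$ and $S^{(i)}=\bar R_{i\epsilon/J}$. A *graded* explorer checks $x$ at a level $i\in\{1,\dots,J\}$. It accepts if $x\in S^{(i)}$ and rejects if $x\notin S^{(i-1)}$. Otherwise its answer may depend on the past in any way. Lemma 5 shows that a GoOSE-style inner loop, run at accuracy $\epsilon/J$ with any heuristic, is graded.

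**Theorem 3.** *There is a universal integer $c$ such that the following holds for every $(n,s)$-oracle and graded explorer. Run SWAN for at most $r=\lceil16(J+1)\ln K+16\ln(1/\delta)\rceil$ rounds. In each round, draw the level uniformly, and draw the pool size uniformly from $\{cs,\dots,2cs-1\}$. Then:*

1. *Only accepted decisions are evaluated. Each round makes at most $2cs$ certifications and $3n$ evaluations.*
2. *With probability at least $1-\delta$, every $x\in\bar R_\epsilon$ is assigned a run.*
3. *For $x\in\bar R_\epsilon$, inequality (1) holds with $r$ in place of $\Lambda$ and $\bar R_0$ in place of $S$, where an unassigned $x$ has loss zero.*

## 4 Applications and Lower Bounds

We now derive guarantees for standard IML tasks and show where they cannot be improved. Throughout this section the explorer is static.

### 4.1 Safe optimization and active learning

We may assume that an optimizing oracle evaluates its own output, since this increases $n$ and $s$ by at most one.

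**Corollary 1.** *(a) Suppose that, on every set, the oracle returns a $\zeta$-optimal decision with probability at least $1-\delta'$. Run SWAN, and then run the oracle on the set of all accepted decisions. The result is $2\zeta$-optimal in $S$ with probability at least $1-(2\Lambda+1)\delta'$.*

*(b) Suppose that, for every $R$ and $x\in R$, the oracle estimates $f(x)$ to within $\zeta$ with probability at least $1-\delta'$. Then SWAN estimates $f$ to within $\zeta$ on all of $S$ with probability at least $1-2K\Lambda\delta'$.*

Regret bounds also transfer, if SWAN is run in epochs of doubling length.

**Corollary 2.** *Let $f$ take values in $[0,1]$, and fix $\alpha\in(0,1)$, $C\ge1$, $T\ge2$ and $\delta'\le1/2$. Suppose that for each $n\le T$ there is an oracle that makes exactly $n$ evaluations of at most $s$ decisions and, on every set, has regret at most $Cn^\alpha$ with probability at least $1-\delta'$. Let $r=\lceil\log_2(K/\delta')\rceil$. With probability at least $1-5r\delta'\log_2(2T)$, the epoch version of SWAN has regret*
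$$O_\alpha\big(r^{1-\alpha}\,C\,T^\alpha\big)$$
*against $\max_S f$ over $T$ evaluations. It makes $O\big(sr\log T\,\log(r\log_2 (2T))\big)$ certifications.*

Thus a $\sqrt T$ regret bound grows by a factor $O(\sqrt{\log(K/\delta')})$. For the linear bandit oracle of Sec. 2, the number of certifications is $p^2$ times logarithmic factors.

### 4.2 Measurements in reversible deterministic MDPs

We next count all constraint measurements, including those spent on rejected checks. Suppose that $\mathcal G$ is undirected, $d$ is its graph distance and $S_0=\{x_0\}$.

The *interior* is the set of $z\in\bar R_0$ with $q(z)\ge\epsilon+L$. The *rim* is the set of $z\in\bar R_0$ with $q(z)<\epsilon+2L$. A *skeleton* is a set that contains $x_0$ and the rim, and that meets each connected component of the interior in a connected or empty set. Let $\Sigma$ be the size of the smallest skeleton. Let $\Delta$ be one plus the largest diameter of a component of the interior, measured within that component. Finally, let $N_\epsilon=\lceil8\sigma^2\epsilon^{-2}\ln(2K/\delta)\rceil$.

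**Theorem 4.** *There is a static explorer for which the following holds with probability at least $1-\delta$. It visits only safe decisions, its set satisfies $\bar R_\epsilon\subseteq S\subseteq\bar R_0$, and it answers any sequence of checks with $a$ acceptances using at most*
$$N_\epsilon\,(3+2\ln K)\,(\Sigma+a\Delta)$$
*measurements. Under SWAN, $\mathbb E\,a\le1100s\Lambda$.*

For example, take a grid of fixed dimension $p$ in which the safe region is a box of side $w$ with a rim of bounded thickness. Any oracle is then made safe by measuring $\tilde O(w^{p-1}+sw)$ of the roughly $w^p$ safe decisions.

### 4.3 Lower bounds

Here an algorithm learns about $S$ only through checks and evaluates only accepted decisions. Rejections are free. The first bound applies even to algorithms that know the objective class and have unlimited evaluations and computation.

**Theorem 5.** *Let $k,h\ge1$, $K=k3^h$ and $n=s=3k+1\le K$. There is a class of noiseless objectives with a deterministic $(n,s)$-oracle that is $1/4$-optimal on every set, for which the following holds. Any algorithm that returns a $1/2$-optimal decision of $S$ with probability at least $2/3$, for every $S$ and every objective in the class, makes on some instance at least $kh/27-1$ certifications in expectation.*

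Since $kh$ has order $s\log(2K/s)$, this matches Corollary 1(a). The second bound concerns *black-box wrappers*. These access the oracle only through calls that submit a set and a history, and receive the next suggestion or the output. The submitted history may be fabricated.

**Theorem 6.** *Let $s$ be even, $20\le k\le s\le a$, $u\ge1$, $n=s+ku$, $K\ge400as$ and $\delta'>0$. Consider a black-box wrapper limited to $2^{k/10}$ calls, $a$ certifications and $su/2$ evaluations. There are an instance with $f\in\{0,1\}^{\mathcal D}$ and an $(n,s)$-oracle such that the oracle finds a maximizer on every set with probability at least $1-\delta'$, but the wrapper finds a maximizer on $S$ with probability less than $2/3$.*

Consequently, suppose that $n\ge2s$ and $s\ge10\log_2N\ge20$, and that $K\ge 400s^2$. A wrapper that makes $N$ calls then needs $\Omega(sn/\log N)$ evaluations, unless it makes $\Omega(K/s)$ certifications. For polynomial $N$ this matches Theorem 2 up to logarithms.

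## 5 Conclusion

Every interactive learner that works on fixed sets can be made safe without learning the whole safe set, and the worst-case number of certifications is $\Theta(s\log(2K/s))$. The overhead in evaluations is logarithmic with unlimited computation, and is about $s$ for polynomial-time black-box wrappers. The results require independent observations and a learner whose guarantee holds on arbitrary subsets. We have not optimized constants. We also leave open whether the logarithmic factor in the number of evaluations is necessary when certified decisions may remain unevaluated.

## A Definitions

A *table* $\xi$ consists of the oracle's internal randomness and, for each decision $z$, an infinite sequence of independent observations of $z$. The run $\mathrm{run}_\xi(R)$ answers the $j$-th evaluation of $z$ with the $j$-th entry of that sequence. For fixed $R$, it is distributed as $\mathrm{run}(R)$. The run on the empty set is empty.

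Line 5 of Alg. 1 and Line 1 of Alg. 2 each use a fresh table, independent of everything before. All footprints and replays in Alg. 2 refer to the table of its Line 1. For a fixed table, $\kappa$ is a deterministic function of the input set.

For $Q\subseteq\mathcal D$ and $x\in Q$, let $\pi(Q,x)$ be the probability, over $\xi$ and $Z$, that $x$ fails the test in Line 6 of Alg. 2 when the pool is $Q\setminus\{x\}$. Entropy $\mathrm H$ and mutual information $\mathrm I$ are in nats.

## B Preliminary lemmas

**Lemma 1.** *If $g'\le g$ on $\mathrm{cl}(g)$, then $\mathrm{cl}(g')\subseteq\mathrm{cl}(g)$. Moreover, $q\ge0$ on $\bar R_0$.*

*Proof.* If $S_0\subseteq C\subseteq\mathrm{cl}(g)$, then $E_{g'}(C)\subseteq E_g(\mathrm{cl}(g))=\mathrm{cl}(g)$. The first claim follows by induction. Any $x$ added by $E_q$ satisfies $q(x)\ge q(z)-Ld(x,z)\ge0$ for some $z$, which gives the second. ∎

**Lemma 2.** *The entries of a footprint sum to at most $2n$. The subsets of a set of $M$ decisions have at most $e^{b(M)}$ different footprints, where*
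$$b(M)=2s\ln\big(e(1+M/(2s))\big).$$
*After Line 2 of Alg. 2, one can decide for any $R$, without further evaluations, whether $\kappa(R)=\kappa(Z)$, and if so compute $\mathrm{run}_\xi(R)$.*

*Proof.* Rounding adds at most $v-1<n/s$ to each of at most $s$ entries, which gives the first claim. Hence $\kappa/v$ is a nonnegative integer vector with sum at most $2s$. There are $\binom{M+2s}{2s}\le e^{b(M)}$ such vectors on $M$ coordinates. If the replay on $R$ asks for an observation of $z$ that is not stored, then $\kappa(R)_z>\kappa(Z)_z$. Otherwise the whole run is known. ∎

**Lemma 3.** *If, for every table, the subsets of $Q$ have at most $e^b$ footprints, then $\sum_{x\in Q}\pi(Q,x)\le36b$.*

*Proof.* Fix the table and let $Y$ be a uniformly random subset of $Q$. Define $p_x=\Pr(x\in Y\mid\kappa(Y))$. Given $x\notin Y$, the set $Y$ is distributed as $Z$ for the pool $Q\setminus\{x\}$, and $p_x=|F_x|/(|F_0|+|F_x|)$. The test fails exactly when $p_x<1/3$. Its failure probability is therefore
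$$\Pr(p_x<1/3\mid x\notin Y)\le2\Pr(p_x<1/3).$$
By Pinsker's inequality,
$$\mathrm I\big(\mathbf 1\{x\in Y\};\kappa(Y)\big)\ge2\,\mathbb E(p_x-1/2)^2\ge\Pr(p_x<1/3)/18.$$
The indicators $\mathbf 1\{x\in Y\}$ are independent, so the left-hand sides sum to at most $\mathrm I(Y;\kappa(Y))\le b$. Averaging over the table completes the proof. ∎

## C Safety

SWAN physically evaluates only pool members. Its safety therefore reduces to that of the explorer.

Let $\hat g(z)$ be the average of the first $N_\epsilon$ measurements of $z$, minus $\epsilon/2$. Drawing the noise in advance defines $\hat g$ on all of $\mathcal D$. The sub-Gaussian tail bound and a union bound show that, with probability at least $1-\delta$,
$$q-\epsilon\le\hat g\le q\quad\text{on }\mathcal D.\tag{2}$$

**Lemma 4.** *There is a static explorer with $S=\mathrm{cl}(\hat g)$. Under (2), it is safe, it satisfies $\bar R_\epsilon\subseteq S\subseteq\bar R_0$, and it takes at most $N_\epsilon|\bar R_0|$ measurements in total.*

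*Proof.* Let $g$ equal $\hat g$ on the decisions measured so far and $-\infty$ elsewhere. To check $x$, take the unmeasured decisions of $\mathrm{cl}(g)$ in any order, measure each $N_\epsilon$ times, and update $g$. Accept as soon as $x\in\mathrm{cl}(g)$. Otherwise, reject when no unmeasured decision remains in $\mathrm{cl}(g)$.

By Lemma 1, we always have $\mathrm{cl}(g)\subseteq S$, with equality at a rejection. So the explorer accepts exactly $S$. The set $\mathrm{cl}(g)$ is strongly connected and only grows, so all moves can stay inside it. The remaining claims follow from (2) and Lemma 1. ∎

**Lemma 5.** *Let $l\le q\le u$ be confidence bounds that hold at all times, with $l$ nondecreasing. Put $\epsilon'=\epsilon/J$ and $\tau=(i-1)\epsilon'$. To check $x$ at level $i$, repeat the following. Accept if $x\in\mathrm{cl}(l-\tau)$. Otherwise reject if $x\notin\mathrm{cl}(u-\tau-\epsilon')$. Otherwise measure any $z\in\mathrm{cl}(l-\tau)$ with $u(z)-l(z)>\epsilon'$. This explorer is well defined, safe and graded.*

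*Proof.* If no such $z$ exists, Lemma 1 gives $\mathrm{cl}(u-\tau-\epsilon')\subseteq\mathrm{cl}(l-\tau)$, so one of the first two cases applies. The same lemma gives $\mathrm{cl}(l-\tau)\subseteq S^{(i-1)}$ and $S^{(i)}\subseteq\mathrm{cl}(u-\tau-\epsilon')$, so the answers are graded. All moves can stay in $\mathrm{cl}(l)\subseteq\bar R_0$. ∎

If $q$ has a known RKHS norm bound for a kernel bounded by one, the intersected GP intervals of Chowdhury and Gopalan (2017) provide such bounds with probability at least $1-\delta$. Let $\sqrt{\beta_t}$ be their scaling factor and $\gamma_t$ the maximum information gain. Prajapat et al. (2024, proof of Thm. 1) show that any $t$ measurements at points of width at least $\epsilon'$ satisfy
$$t\le \frac{8\beta_t\gamma_t}{\epsilon'^2\log(1+\sigma^{-2})}.$$
This bounds the measurements of all checks together. To apply Theorem 3, overwrite any answer that violates the graded conditions. This changes the process with probability at most $\delta$.

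## D Completeness

We first show that assigned runs are nearly unbiased, and then that $U$ shrinks quickly.

**Lemma 6.** *Condition on the history up to Line 4 of a round. For any $x$ and nonnegative loss $\ell$,*
$$\mathbb E\big[\ell(\rho_x)\,\mathbf 1\{x\text{ is assigned a run in this round}\}\big]\le2\max_{A\subseteq P}\mathbb E\,\ell(\mathrm{run}(A\cup\{x\})).$$

*Proof.* If $x\in P$, its run is fresh and the claim is immediate. Suppose $x\in U$, and fix the table of Alg. 2 and a set $A\subseteq P$. Let $n_0$ be the number of $A'\subseteq P$ with $\kappa(A')=\kappa(A\cup\{x\})$. Let $n_x\ge1$ be the number with $\kappa(A'\cup\{x\})=\kappa(A\cup\{x\})$.

The run on $A\cup\{x\}$ is assigned to $x$ only if $Z$ has this footprint, the test passes, and $A$ is drawn. This has probability
$$\frac{n_0}{2^{|P|}}\cdot\mathbf 1\{n_x\ge n_0/2\}\cdot\frac1{n_x}\le\frac2{2^{|P|}}.$$
Given the table, the expected loss is thus at most $2^{1-|P|}\sum_{A\subseteq P}\ell(\mathrm{run}_\xi(A\cup\{x\}))$. The table is independent of the history, so averaging over it proves the claim. ∎

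**Lemma 7.** *Let the explorer be static, and suppose that $\sum_{x\in Q}\pi(Q,x)\le|Q|/2$ whenever $|Q|=m+1$. Then each round at least halves $|U\cap S|$ in conditional expectation.*

*Proof.* Let $V=U\cap S$ at the start of the round. If $|V|\le m$, all of $V$ is removed. Otherwise $P$ is a uniform $m$-subset of $V$. Draw $x$ uniformly from $V\setminus P$ and put $Q=P\cup\{x\}$. Given $Q$, the decision $x$ is uniform in $Q$. So it remains in $U$ with probability at most $1/2$. ∎

With a graded explorer, $x$ is no longer uniform in $Q$. The next lemma shows that it is close enough to uniform for a random pool size. Since $b(M)/M\to0$ as $M/s\to\infty$, we can fix the constant $c$ of Theorem 3 so that $36b(M)/M\le2^{-10}$ for all $M\ge cs$.

**Lemma 8.** *Consider a round of Theorem 3 at level $i$. At its start, let $V^+=U\cap S^{(i-1)}$ and $V^-=U\cap S^{(i)}$. If $|V^+|\le2|V^-|$, the round removes at least $|V^+|/8$ members of $V^+$ from $U$ in expectation.*

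*Proof.* Write $m=cs$. Accepted decisions lie in $V^+$, and checked members of $V^-$ are accepted. If $|V^-|<4m$, the pool has at least $\min(m,|V^-|)\ge|V^+|/8$ members, all of which are removed. So assume $|V^-|\ge4m$.

Imagine that Line 3 continues until it has accepted $X_1,\dots,X_{2m}$, and put $Q_t=\{X_1,\dots,X_t\}$. The actual pool is $Q_{t-1}$, where $t$ is uniform in $\{m+1,\dots,2m\}$ and independent of this sequence.

At any time in this scan, at least $|V^-|/2$ members of $V^-$ are unchecked. A decision can be accepted next only if no other unchecked member of $V^-$ precedes it. Hence
$$\Pr(X_j=x\mid\text{history up to the acceptance of }X_{j-1})\le2/|V^-|\le4/|V^+|.\tag{3}$$
It follows that $\mathrm H(X_1,\dots,X_{2m})\ge2m\ln(|V^+|/4)$. On the other hand, $\mathrm H(Q_{2m})\le2m\ln|V^+|-\ln((2m)!)$. The chain rule, applied in reverse order, gives
$$\sum_{j=1}^{2m}\mathrm H(X_j\mid Q_j)\;\ge\;\mathrm H(X_1,\dots,X_{2m}\mid Q_{2m})\;\ge\;\ln((2m)!)-2m\ln4.$$
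The quantity $D_j=\ln j-\mathrm H(X_j\mid Q_j)\ge0$ is the expected divergence of the law of $X_j$ given $Q_j$ from the uniform law on $Q_j$. We have shown $\sum_jD_j\le2m\ln4$, so $\mathbb E\,D_t\le4\ln2$.

By Lemmas 2 and 3, the function $\pi(Q_t,\cdot)\in[0,1]$ has uniform mean at most $2^{-10}$. For $\lambda=10\ln2$, the inequality $e^{\lambda\pi}\le1+\pi e^\lambda$ shows that $e^{\lambda\pi}$ has uniform mean at most $2$. The Donsker–Varadhan inequality now yields
$$\lambda\,\mathbb E\,\pi(Q_t,X_t)\le\mathbb E\,D_t+\ln2\le5\ln2.$$
So $X_t$ passes the test with probability at least $1/2$.

Given the history up to the formation of the pool, $X_t$ is independent of the table and of $Z$. It is an unchecked member of $V^+$ and satisfies (3). Therefore the expected number of unchecked members of $V^+$ that pass is at least $\frac12\cdot\frac{|V^+|}4$. ∎

## E Main results

*Proof of Theorem 1.* Only pool members are evaluated. A round makes at most $m$ certifications and, by Lemma 2, at most $n+2n$ evaluations. For $M=m+1$,
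$$36\,b(M)/M\le36\ln(551e)/550<1/2,$$
so Lemmas 3 and 7 apply. Thus $\mathbb E|U\cap S|\le2^{1-j}K$ at the start of round $j$.

A round that starts with $|U\cap S|<m$ checks all of $U$ and is the last one. Markov's inequality gives $\Pr(r>j)\le2^{1-j}K/m\le2^{-j}K/s$. Summing over $j$ gives $\mathbb E\,r\le\lceil\log_2(K/s)\rceil+2\le\Lambda$.

Members of $S$ are never rejected, so each is assigned a run. Summing Lemma 6 over the rounds gives (1), because $\sum_{j\ge1}\Pr(r\ge j)=\mathbb E\,r$. ∎

*Proof of Theorem 2.* The replays read at most $\bar n$ table entries of each of the $2s$ pool members. The run assigned to $x\in U$, if any, is $\mathrm{run}_\xi(P\cup\{x\})$ for a fresh table, so Lemma 6 holds. For any table, $\mathrm{run}_\xi(Q)$ evaluates at most $s$ of the $2s+1$ members of $Q$. Hence Lemma 7 applies, with $\pi(Q,x)$ now the probability that the replay is abandoned. The rest of the previous proof uses only $m\ge2s$. ∎

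*Proof of Theorem 3.* Parts 1 and 3 follow from Lemmas 2 and 6 as before. Members of $\bar R_\epsilon=S^{(J)}$ are never rejected, so it remains to show that they all leave $U$. Let
$$\Psi=\prod_{i=0}^J|U\cap S^{(i)}|\le K^{J+1}.$$
This integer vanishes exactly when $U\cap S^{(J)}=\emptyset$, and none of its factors ever increases.

If $\Psi>0$, at most $\log_2K\le J/2$ levels have $|V^+|>2|V^-|$. So Lemma 8 applies with probability at least $1/2$, and a round multiplies $\Psi$ by at most $15/16$ in expectation. After $r$ rounds, $\Pr(\Psi\ge1)\le K^{J+1}e^{-r/16}\le\delta$. ∎

*Proof of Corollary 1.* For (a), let $x^\star$ maximize $f$ on $S$. By (1), the output of $\rho_{x^\star}$ has value at least $f(x^\star)-\zeta$, except with probability $2\Lambda\delta'$. This output was evaluated, so it is an accepted decision. The final run loses at most another $\zeta$, except with probability $\delta'$. For (b), take the estimate of $f(x)$ from $\rho_x$ and apply (1) with a union bound. ∎

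*Proof of Corollary 2.* Epoch $k=0,1,\dots$ uses the horizon $n=2^k$. Let $W_k$ be the set of decisions evaluated in the previous epoch, and let $W_0$ consist of one seed decision. The epoch starts with $U=\mathcal D$ and runs SWAN with three changes:

- $W_k$ is added to every input of the oracle.
- Positive counts in a footprint are rounded up to a power of two.
- There are exactly $r$ rounds. Once $U$ is empty, a round just runs the oracle on $W_k$.

Epoch $k$ makes at least $r2^k$ evaluations. So an epoch $k\ge1$ begins within $T$ evaluations only if $2^k\le2T/r\le T$, and there are at most $\log_2(2T)$ epochs.

We have $|W_k|\le2rs$. A footprint is a set of at most $s$ pairs, each consisting of a decision and an exponent. For $|Q|=M$, Lemma 3 therefore applies with
$$b=s\ln\big(e(M/s+2r)\log_2(2T)\big).$$
A pool size $m=O(s\log(r\log_2(2T)))$ then meets the hypothesis of Lemma 7. This gives the bound on certifications.

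As in Theorem 1, a maximizer $x^\star$ on $S$ is assigned a run in a given epoch, except with probability $2^{-r}K\le\delta'$. The proof of Lemma 6 is unchanged. So the probability that $x^\star$ is assigned a run with regret above $Cn^\alpha$ is at most $2r\delta'$. Each of the at most $2r$ physical runs violates its own regret bound with probability at most $\delta'$. Exclude these events in all epochs.

The run assigned to $x^\star$ evaluates some decision within $Cn^{\alpha-1}$ of $f(x^\star)$, and that decision lies in $W_{k+1}$. Hence, in every epoch, $W_k$ contains a decision within $2Cn^{\alpha-1}$ of $f(x^\star)$. For $k=0$ this holds because $C\ge1$. Each physical run therefore has regret at most $3Cn^\alpha$ against $x^\star$.

All evaluated decisions lie in $S$, so their gaps are nonnegative, and rounding at most doubles the regret of a run. A round thus costs at most $9Cn^\alpha$. For $T\ge r$, the total is at most
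$$9Cr\sum_{k:\,2^k\le2T/r}2^{k\alpha}=O_\alpha(r^{1-\alpha}CT^\alpha).$$
For $T<r$, the regret is at most $T\le r^{1-\alpha}T^\alpha$. ∎

*Proof of Theorem 4.* Call $z$ *open* if $\hat g(z)\ge L$, and *closed* otherwise. Let $O$ be the connected component of $x_0$ among the open decisions, with $O=\emptyset$ if $x_0$ is closed. Let $S$ consist of $x_0$, the set $O$ and the neighbors of $O$. Assume (2).

The neighbors of an open member of $\bar R_0$ lie in $\bar R_0$, so $S\subseteq\bar R_0$. Now suppose that $z\in S$ and $q(z)-\epsilon\ge Ld(x,z)$. By Lipschitz continuity, every vertex before $x$ on a shortest path from $z$ to $x$ is open, so $x\in S$. Hence $\bar R_\epsilon\subseteq S$.

*The explorer.* Each decision it measures is measured $N_\epsilon$ times, starting with $x_0$. Let $M$ be the set of measured open decisions. To check $x$, it repeats the following:

- Accept if $x$ is $x_0$, lies in $M$, or is adjacent to $M$.
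- Otherwise find a shortest path from $M$ to $x$ that avoids the measured closed decisions. Reject if there is none.
- Otherwise *walk* along the path, measuring each new decision, and stop after $x$ or after the first closed decision.

Each walk measures a new member of $S$. A path exists whenever $x\in S$. So the explorer accepts exactly $S$ and stays inside it.

*The count.* Enlarge a smallest skeleton to a skeleton $\mathcal T$ that contains all accepted decisions. An accepted decision lies in the rim or can be joined within its component of the interior, so $|\mathcal T|\le\Sigma+a\Delta$.

We claim that $\mathcal T\cap O$ is connected. Take a path in $O$ between two of its members. The vertices of the path outside the interior lie in the rim. Each maximal segment in the interior has its ends in $\mathcal T$, since a member of $\bar R_0$ adjacent to a decision with $q<\epsilon+L$ lies in the rim. The segment can therefore be rerouted inside $\mathcal T$, within its component of the interior. That component consists of open decisions, which proves the claim.

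Consider a walk that measures $\lambda\ge1$ open decisions, and let $y$ be the last of them. Either $y$ is accepted or it is adjacent to a closed decision, so $y\in\mathcal T\cap O$. Its distance within $O$ from the previous set $M$ is $\lambda$, since a shorter route would shorten the chosen path.

We finish with the argument of Imase and Waxman (1991). The points $y$ of the walks with $\lambda\ge t$, together with $x_0$, are pairwise at distance at least $t$ within $O$. A tour of length less than $2|\mathcal T|$ within $O$ visits them all. So there are at most $2|\mathcal T|/t$ such walks. Summing over $t\le K$ shows that the walks measure at most $2|\mathcal T|(1+\ln K)$ open decisions. The seed and the measured closed decisions lie in $\mathcal T$ and add at most $|\mathcal T|$. ∎

## F Lower bounds

Both proofs choose the set $S$ freely. Any $S$ can be realized in the model of Sec. 2 by doubling the domain. Give each $x$ a companion $x'$ in the seed, with objective zero, and use the complete graph with $L=1$ and $\epsilon\le1$. Let $d(x,x')=1$ and let all other distances between distinct decisions be $4$. Set $q(x)=q(x')=2$ for $x\in S$, and $q(x')=0$, $q(x)=-1$ otherwise. Then $\bar R_\epsilon=\bar R_0$ consists of $S$ and the companions.

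*Proof of Theorem 5.* Let $\mathcal D$ consist of $k$ blocks, each a copy of $\mathbb Z_3^h$. Within a block, say that $z$ *beats* $x$ if $z=x$, or if $z_i=x_i+1$ at the first coordinate where they differ. Of two distinct decisions in a block, exactly one beats the other.

Every nonempty subset of a block has at most three members that together beat all its members. This follows by induction on $h$. If the first coordinates take all three values, choose one member for each value. If they take two values $j$ and $j+1$, recurse on the members with value $j+1$, each of which beats all those with value $j$. If they take one value, recurse on the remaining coordinates.

The class has one objective for each $x^\star\in\mathcal D$. It equals $1$ at $x^\star$. At the other decisions that beat $x^\star$, it equals a number in $(0,1/4)$ that identifies $x^\star$. Elsewhere it is zero.

On input $R$, the oracle evaluates at most $3k$ members of $R$ that together beat all of $R$. If it sees a nonzero value, it knows $f$, and it evaluates and returns a maximizer. Otherwise $x^\star\notin R$, and any evaluated decision is $1/4$-optimal.

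For the hard instance, draw a uniform word $w^j\in\mathbb Z_3^h$ independently in each block $j$. Let $S$ be the set of decisions beaten by these words. Let $x^\star=w^{j^\star}$ for an independent uniform block $j^\star$. Then $f$ vanishes on $S\setminus\{x^\star\}$, so the algorithm must return $x^\star$. At the cost of one certification, assume that it checks its output.

We reveal the words lazily. If a checked $x$ agrees with the revealed prefix in its block, we reveal further digits until one differs from $x$ or the word is complete. The revealed digits determine the answer to every check. Together with $j^\star$, they also determine every evaluation of an accepted decision.

Each newly revealed digit is therefore uniform given the past. With probability $1/3$ it equals $x_i+1$. In that case the revealing stops, and a previously unchecked decision is accepted. So the expected number of certifications is at least one third of the expected number of revealed digits.

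Until $w^{j^\star}$ is complete, all evaluations return zero. Compare with the execution in which they always return zero, which is independent of $j^\star$. The probability that $w^{j^\star}$ is among the first $\lfloor k/3\rfloor$ words completed there is at most $1/3$. Success requires completing $w^{j^\star}$ and has probability at least $2/3$. So, with probability at least $1/3$, more than $k/3$ words are completed. The expected number of revealed digits is then at least $kh/9$, and the theorem follows. ∎

*Proof of Theorem 6.* We draw the instance and the oracle at random. Each decision belongs to $S$ independently with probability $1/2$. The objective is the indicator of an independent uniform $x^\star\in\mathcal D$. Each $z$ has a secret list of $\lceil n^2/\delta'\rceil$ independent uniform numbers in $[0,1]$. Evaluating $z$ returns $f(z)$ together with a *tag* drawn uniformly from this list.

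On a set with $|R|\le s$, the oracle evaluates every member and returns the one with the best reported value. For each larger $R$, independently fix a uniform $s$-subset $B(R)\subseteq R$ and a uniform $k$-subset $G(R)\subseteq B(R)$. The oracle evaluates each member of $G(R)$ exactly $u$ times, and the rest of $B(R)$ once.

A call *completes* such an $R$ if it supplies all these observations, every tag belongs to the correct list, and the tags of each decision are distinct. The oracle returns $x^\star$ if $R$ is completed and contains $x^\star$. Otherwise it returns the first member of $R$. In a genuine run, tags collide with probability at most $\delta'$, so the oracle has the required guarantee.

Consider the *null* execution, in which $f=0$ and there is no $x^\star$. The true execution agrees with it until $x^\star$ is evaluated or a set containing $x^\star$ is completed. We show that few decisions are exposed in this way. Let $N=2^{k/10}$, and reveal $B(R)$ and $G(R)$ at the first call on $R$. An unobserved tag is guessed with probability zero. So completing $R$ requires $B(R)\subseteq S$, and at least $u$ evaluations of each member of $G(R)$.

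*Few decisions are checked.* A new check is accepted with probability $1/2$, so the expected number of checked decisions is at most $2a$. It exceeds $20a$ with probability at most $0.1$.

*Completed sets are small.* Suppose that $|R|\ge41a$ and that $R$ is first called when at most $20a$ decisions have been checked. Each successive member of $B(R)$ is unchecked with conditional probability at least $1/2$, and is then outside $S$ with probability $1/2$. So $B(R)\subseteq S$ has probability at most $(3/4)^s$. Over all calls, this sums to at most $N(3/4)^s<0.013$.

*Few sets are completed.* At most $s/2$ decisions are evaluated $u$ or more times. Suppose that $s$ sets are completed, and order them by their first call. The union of their sets $G(R)$ has size at most $s/2$. So at least $s/2$ of them have $G(R)$ inside the union of the earlier ones.

For a fixed choice of the $s$ calls and of these $s/2$ positions, each such containment in a set of size at most $s/2$ has conditional probability at most $2^{-k}$. This is because $G(R)$ is a fresh uniform $k$-subset of more than $s$ decisions. A union bound gives probability at most $N^s\,2^s\,2^{-ks/2}\le2^{-7s}$.

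Outside these three events, the evaluated decisions, the completed sets and the output of the null execution contain at most $a+41as+1\le43as$ decisions. The null execution is independent of $x^\star$. Hence the wrapper returns $x^\star$ with probability at most $0.12+43/400<1/3$. A wrapper that succeeded with probability at least $2/3$ on every instance would return $x^\star$ with probability at least $\frac23\Pr(x^\star\in S)=\frac13$, a contradiction. ∎
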